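\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{Smoothed Functional Algorithms with Adaptive $q$-Gaussian Kernels\\
Attain the Exact Minimax Rate for Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed functional (SF) algorithms minimize a cost that can only be observed through
noisy simulations. For general convex costs, their classical error bound after $T$
simulations is of order $T^{-1/4}$. More elaborate methods come within logarithmic factors
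of the lower bound $T^{-1/2}$. This paper removes these factors in every dimension $N$.
We show that for the $q$-Gaussian kernels with $0<q<1$, the derivatives of the SF in its
location and its scale define a quadratic function that lies below the cost far outside the
support of the kernel. This leads to a Newton-type SF algorithm that selects its own
smoothing parameter. For every convex cost with values in $[0,1]$ on a convex body, and
noise of bounded variance, a restarted version has expected regret $O(N^2\sqrt T)$ and
expected error $O(N^2/\sqrt T)$ for all $T$. The minimax regret of stochastic convex bandits
in any fixed dimension is therefore exactly of order $\sqrt T$. Under a third moment
condition, a variant has expected regret $O(N^{3/2}\sqrt{T\min\{N,\log 2T\}})$.
\end{abstract}

\section{Introduction}

In simulation optimization, one has to minimize a function from noisy observations of its
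values. The smoothed functional (SF) approach of \citet{KK} perturbs the parameter at
random, and obtains from a single simulation an unbiased estimate of the gradient of a
smoothed cost. \citet{GDB1} showed that the $q$-Gaussian family contains most of the kernels
used for this purpose. They proved convergence results for a small fixed smoothing
parameter $\beta$, and observed that performance depends strongly on $q$ and $\beta$. They
left open how to choose the two adaptively, and suggested Newton-based variants, which they
later studied for fixed $\beta$ \citep{GDB2}.

The choice of $\beta$ is most delicate when the cost is convex but neither smooth nor
strongly convex. Balancing bias against variance then gives an error of order $T^{-1/4}$
after $T$ simulations \citep{FKM}. \citet{Hu} showed that no method that relies only on the
bias and variance bounds of the classical gradient estimates can reach the order $T^{-1/2}$
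of the lower bound \citep{Shamir}.

This problem is also known as the stochastic convex bandit; see \citet{Lbook} for a survey.
There the usual criterion is the regret, that is, the excess cost accumulated over all
simulations. The lower bound has been approached with cutting planes
\citep{Agarwal,LG21,Carpentier}, random walks \citep{Belloni}, information-theoretic
arguments \citep{BDKP,L20}, exponential weights \citep{BLE}, and online Newton steps on a
Gaussian surrogate of the cost \citep{LG23,Fokkema}. Each of these bounds exceeds the lower
bound by a power of $\log T$ (see Table~\ref{tab}), so they do not determine the order of the
minimax rate.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Reference & Regret, or $T\times$ error & Remarks\\ \hline\hline
\citet{FKM} & $\mathrm{poly}(N)\,T^{3/4}$ & SF, Lipschitz costs\\
\citet{Agarwal} & $N^{16}\sqrt T\,\mathrm{polylog}\,T$ & Lipschitz costs\\
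\citet{L20} & $N^{5/2}\sqrt T\log T$ & also adversarial\\
\citet{Carpentier} & $N^{2}\sqrt T\,\mathrm{polylog}\,T$ & error only\\
\citet{LG23} & $N^{3/2}\sqrt T\,\mathrm{polylog}\,T$ & Lipschitz, unconstrained\\
\citet{Fokkema} & $N^{a}\sqrt T\,\mathrm{polylog}\,T$ & $a\in[\frac32,\frac74]$ depends on the body\\ \hline
Theorem~\ref{main} & $N^2\sqrt T$ & \\
Theorem~\ref{second} & $N^{3/2}\sqrt{T\min\{N,\log 2T\}}$ & \\ \hline
\end{tabular}
\caption{Leading terms of upper bounds for general convex costs in dimension $N$.}
\label{tab}
\end{table}

\subsection*{Summary of our contributions}

We prove that in every fixed dimension the minimax regret is of order exactly $\sqrt T$, and
the minimax error is of order exactly $T^{-1/2}$. To the best of our knowledge, the first
statement is new in every dimension, and the second is new for $N\ge2$. The upper bound
$O(N^2\sqrt T)$ needs no Lipschitz condition, only two moments of the noise, and no knowledge
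of $T$. A second bound retains the exponent $3/2$ of the dimension from Table~\ref{tab}, on
every convex body, with only a factor $\sqrt{\log T}$.

The bounds are attained by an SF algorithm, and they answer the question of \citet{GDB1} for
convex costs with unbiased observations. The smoothing parameter is a matrix, proportional to
the inverse square root of the accumulated curvature estimates. Any fixed $q\in(0,1)$ gives
the optimal rate. Both ends of this interval matter for the method: the estimates have
finite variance only if $q>0$, and our main inequality (Proposition~\ref{minorant}) is exact
only if $q<1$.

The closest earlier work is that of \citet{LG23} and \citet{Fokkema}. Like them, we
accumulate quadratic models in the manner of \citet{HAK}, and show by induction that a good
point stays in the region where the models are valid; see also \citet{BLE} and
\citet{Suggala}. Our estimates are the usual score-function estimates for location and scale
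\citep{NES}, and constraints are handled by shallow cuts as in the ellipsoid method
\citep{GLS}. Three ingredients remove the logarithms. The first is an exact quadratic
minorant, which needs no surrogate and no truncation. The second is a potential that compares
the kernel with the largest ellipsoid of nearly optimal cost. The third is a restart rule,
which turns a constant probability of success into a bound in expectation.

Section~\ref{prelim} describes the setting. Section~\ref{algos} derives the minorant and
states the algorithms, and Section~\ref{conv} analyzes them. Section~\ref{concl} concludes.

\section{Background and Preliminaries}
\label{prelim}

\subsection{Problem Framework}

Let $C\subset\mathbb R^N$ be compact and convex with non-empty interior, and let $\BB$ be the
closed Euclidean unit ball. By John's theorem \citep{Ball}, we may change coordinates so that
$\BB\subset C\subset N\BB$.

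\begin{assumption}\label{a1}
The cost $J:C\to[0,1]$ is convex.
\end{assumption}

\begin{assumption}\label{a2}
The $t$-th simulation is run at a point $x_t\in C$ and returns $Y_t=J(x_t)+\xi_t$.
Conditionally on everything up to and including the choice of $x_t$, the noise $\xi_t$ has
mean zero and variance at most one.
\end{assumption}

With $J^*=\inf_C J$, the regret is
\[
\Reg_T=\sum_{t=1}^T\big(J(x_t)-J^*\big).
\]
By convexity, the average $\bar x_T$ of $x_1,\dots,x_T$ has error
$J(\bar x_T)-J^*\le\Reg_T/T$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and
Frobenius norms, $\langle M,S\rangle=\tr(M^\top S)$, and $\log^+x=\max\{\log x,0\}$. The letter
$c$ denotes absolute constants. No attempt is made to optimize constants.

\subsection{The compactly supported $q$-Gaussian distribution}

Fix $q\in(0,1)$ and put $\alpha=1/(1-q)>1$. Throughout, $\eta\in\mathbb R^N$ has density
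proportional to $(1-|\eta|^2)_+^{\alpha}$. This is the $q$-Gaussian distribution scaled to have
support $\BB$; a sampling method is given by \citet{GDB1}. Define
\[
W=W(\eta)=\frac{2\alpha}{1-|\eta|^2},\qquad\qquad D=\frac1{\sqrt q}\Big(N+\frac2{1-q}\Big).
\]

\begin{lemma}\label{moments}
\begin{enumerate}[(a)]
\item $\E W^2\le D^2$. If $q=3/4$, then $\E W^3\le3D^3$.
\item Let $\phi$ be convex and bounded on $\BB$. Then
\begin{equation}\label{gM}
g:=\E\nabla\phi(\eta)=\E[\phi(\eta)W\eta],\qquad
M:=\E[\nabla\phi(\eta)\eta^\top]=\E[\phi(\eta)(W\eta\eta^\top-I)],
\end{equation}
and $M$ is symmetric and positive semidefinite.
\item If $S\succeq0$, then $\big(\E\langle W\eta\eta^\top-I,S\rangle^2\big)^{1/2}\le\sqrt3\,D\tr S/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $1-|\eta|^2$ has the Beta$(\alpha+1,N/2)$ distribution. Hence
\[
\E W^k=(2\alpha)^k\prod_{j=0}^{k-1}\frac{\alpha+N/2-j}{\alpha-j}\qquad\text{for integers }k<\alpha+1 .
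\]
Both bounds follow, since $\alpha/(\alpha-1)=1/q$.

(b) A bounded convex function satisfies $|\nabla\phi(y)|=O(1/(1-|y|))$ almost everywhere, so
the expectations exist. The logarithmic gradient of the density is $-W\eta$. Integrate by
parts on $r\BB$ and let $r\uparrow1$; the boundary terms are $O((1-r)^\alpha)$. This gives
\eqref{gM} and the symmetry of $M$. For a unit vector $u$, condition on the component of
$\eta$ orthogonal to $u$. Then $u\cdot\eta$ is symmetric and $u\cdot\nabla\phi(\eta)$ is a
non-decreasing function of it. So $u^\top Mu\ge0$.

(c) Taking $\phi=1$ in (b) gives $\E[W\eta\eta^\top]=I$. The left side is therefore at most the
$L^2$ norm of $W\eta^\top S\eta$. The direction $v=\eta/|\eta|$ is independent of $W$, and
$\E v_1^4\le3/N^2$. Diagonalize $S$ and apply Minkowski's inequality.
\end{proof}

\subsection{Smoothed Functionals}

A \emph{pair} $(\theta,A)$ consists of a point and a symmetric positive definite matrix. The
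smoothed functional of a function $f$ is
\[
F_f(\theta,A)=\E f(\theta+A\eta).
\]
The classical SF corresponds to $A=\beta I$. A pair is \emph{feasible} if
$\theta+A\BB\subset C$, and its \emph{gap} is then $F_J(\theta,A)-J^*$.

\section{Adaptive $q$-Gaussian Smoothed Functional Algorithms}
\label{algos}

\subsection{A quadratic minorant}

For $\phi(y)=J(\theta+Ay)$, the quantities $g$ and $M$ in \eqref{gM} are the derivatives of
the SF in its location and its scale. They depend only on the values of $\phi$ on $\BB$.
Nevertheless, they give a quadratic lower bound on $R\BB$ for any $R$.

\begin{proposition}\label{minorant}
Let $\phi$ be convex on a convex set containing $\BB$, and bounded on $\BB$. Let
$F=\E\phi(\eta)$, and let $z$ be a point of the domain with $|z|\le R$.
\begin{enumerate}[(a)]
\item We have $\displaystyle\phi(z)\ge F+g\cdot z+\frac1R\,z^\top Mz-2\tr M$.
\item If $\phi$ is $\Lambda$-Lipschitz on $\mathbb R^N$ and $\kappa>1$, then
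\[
\phi(z)\ge F+g\cdot z+\frac\kappa R\,z^\top Mz-2\tr M-4\kappa\Lambda(R+2)e^{-N/(2\kappa^2)} .
\]
\item If $P$ is symmetric and $z+P\BB$ lies in the domain, then
\[
\E\phi(z+P\eta)\ge F+g\cdot z+\langle M,P\rangle-\tr M .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $B_y=\phi(y)-\phi(\eta)-\nabla\phi(\eta)\cdot(y-\eta)$, which is non-negative by convexity.
Then
\[
B_z=\phi(z)-\phi(0)+B_0-\nabla\phi(\eta)\cdot z,\qquad \E B_0=\phi(0)-F+\tr M .
\]
Multiply the first identity by $1+v\cdot\eta$, for a fixed vector $v$, and take expectations.
Writing $1+v\cdot\eta=2-(1-v\cdot\eta)$ in the term with $B_0$, we obtain
\begin{equation}\label{identity}
\phi(z)=2F-\phi(0)+g\cdot z+z^\top Mv-2\tr M+\E[(1+v\cdot\eta)B_z]+\E[(1-v\cdot\eta)B_0].
\end{equation}
By Jensen's inequality, $2F-\phi(0)\ge F$.

For (a), take $v=z/R$. Then $|v\cdot\eta|\le1$, so the last two terms of \eqref{identity} are
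non-negative.

For (b), take $v=\kappa z/R$. The weights $1\pm v\cdot\eta$ are at least $-\kappa$, and can be
negative only when $|v\cdot\eta|>1$. By the bound for spherical caps
\citep[Lemma~2.2]{Ball}, this event has probability at most $2e^{-N/(2\kappa^2)}$. Finally,
$B_z+B_0\le2\Lambda(R+2)$.

Part (c) is the inequality $\E B_{z+P\eta}\ge0$. It expresses the known joint convexity of the
SF in location and scale; see, for example, \citet{CB}.
\end{proof}

\noindent{\bf Remark (the range of $q$).}
For $q\le0$, the variable $W|\eta|$ has infinite second moment, so the SF gradient estimate
has infinite variance even for $J\equiv1$. In particular, the variance bound stated for all
$q<1$ in \citet[Section~4.1]{GDB1} requires $q>0$.

For $q\ge1$ the kernel has unbounded support, and (a) has no analogue. Suppose the kernel
has a finite mean, and consider any inequality
$\phi(z)\ge F+g\cdot z+a\,z^\top Mz-b\tr M$ with $aR^2>b$. Take $\phi(y)=(y_1-s)_+$ and
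$z=-Re_1$. The left side is zero. The right side is at least
$\Pr(\eta_1>s)\,(s(aR^2-b)-R)$, which is positive for large $s$.

\subsection{Proposed Algorithms}

The basic algorithm has a fixed horizon $T$. Its parameters are
\[
R_t=\bar R\Big(\frac Tt\Big)^{1/32},\quad
\lambda_t=\bar\lambda\Big(\frac tT\Big)^{1/4},\quad
\rho_t=\frac{2R_t}\kappa,\quad\text{where}\quad
\bar R=\frac{10^4N}\kappa,\quad\bar\lambda=\frac{10^3D\sqrt T}{\bar R}.
\]
Here $\kappa=1$, except in Section~\ref{variant}, where $1<\kappa\le\sqrt N$.

The state is a point $\theta$ and a positive definite matrix $H$. During iteration $t$, the
smoothing parameter is always
\[
A=\lambda_t^{1/2}H^{-1/2}.
\]
Given a vector $g$ and a symmetric matrix $M$, the operation $\textsc{Update}(g,M)$ replaces
$(\theta,H)$ by
\[
H'=H+\rho_t^{-1}A^{-1}MA^{-1},\qquad\qquad\theta'=\theta-\tfrac12(H')^{-1}A^{-1}g .
\]
This is a Newton step. It adds the model $g\cdot y+y^\top My/\rho_t$, where
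$y=A^{-1}(x-\theta)$, to $(x-\theta)^\top H(x-\theta)$, and moves to the minimizer of the sum.

\medskip
\noindent{\bf The A$q$-SF Algorithm.}
Set $\theta=0$ and $H=\lambda_1T^{-2}I$. For $t=1,\dots,T$:
\begin{enumerate}
\item While $(\theta,A)$ is not feasible, make a \emph{cut}: find a unit vector $e$ such that
$e\cdot y\le1$ whenever $\theta+Ay\in C$, and call
$\textsc{Update}(\lambda_te,\lambda_tee^\top)$.
\item Draw a fresh copy $\eta_t$ of $\eta$, simulate at $x_t=\theta+A\eta_t$, and form
\[
\hat g_t=Y_tW(\eta_t)\eta_t,\qquad\hat M_t=Y_t\big(W(\eta_t)\eta_t\eta_t^\top-I\big).
\]
\item Call $\textsc{Update}(\hat g_t,\hat M_t)$.
\end{enumerate}
The algorithm \emph{gives up} if Step~1 needs more than $m_t=5R_t^2$ cuts, or if
$\|\hat M_t\|>\rho_t\lambda_t/2$. It then runs its remaining simulations at the origin.

\medskip
The vector $e$ exists by the separation theorem. For a polytope
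$\{x:a_i\cdot x\le c_i\text{ for all }i\}$, feasibility means
$a_i\cdot\theta+|Aa_i|\le c_i$ for all $i$, and a violated constraint gives $e=Aa_i/|Aa_i|$. In
that case the number of matrix operations is polynomial in $N$, $T$ and the number of
constraints.

We shall see that A$q$-SF has regret at most $K_T\sqrt T$ with probability at least $0.9$,
where $K_T=3\cdot10^7ND$. The next scheme protects against the remaining event and needs no
horizon.

\medskip
\noindent{\bf The Restart Scheme.}
Keep an incumbent point, initially $0$. In phase $k=0,1,\dots$, with $n=4^k$:
\begin{enumerate}
\item Run $n$ simulations at the incumbent, and let $\hat J$ be the mean of the observations.
\item Start the basic algorithm afresh with horizon $n$. Abort it as soon as the sum of
$Y_s-\hat J$ over this run exceeds $2K_n\sqrt n$, and in that case use the rest of its $n$
simulations at the incumbent.
\item If the run was not aborted, the average of its $n$ points becomes the incumbent.
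\end{enumerate}

\section{Convergence of the Proposed Algorithms}
\label{conv}

Define
\[
b_t=\lambda_tR_t^2=b_T\Big(\frac tT\Big)^{3/16},\qquad
b_T=\frac{10^7ND\sqrt T}\kappa,\qquad\varepsilon=\frac{b_T}{100\,T}.
\]
Our aim for a fixed horizon is $\Reg_T\le3b_T$. Since $b_T\ge10^7N^{3/2}\sqrt T$, this is
trivial unless
\begin{equation}\label{large}
T>10^{14}N^3,
\end{equation}
which we assume when the horizon is fixed. Note also that $\varepsilon\ge8/T$.

\subsection{A potential function}

This subsection applies to any $\kappa\in[1,\sqrt N]$. Fix a deterministic pair
$(\theta^*,A^*)$, called the comparator. In the coordinates of the current kernel it is
described by
\[
z=A^{-1}(\theta^*-\theta),\qquad P=\big(A^{-1}(A^*)^2A^{-1}\big)^{1/2}.
\]
By rotation invariance, $\theta+A(z+P\eta)$ has the same law as $\theta^*+A^*\eta$. Let
$h(p)=p-3+3\log(3/p)$, which is non-negative. During iteration $t$, the potential is
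\[
\Psi=\lambda_t|z|^2+\rho_t\lambda_t\tr h(P)\ \ge\ 0 .
\]
If $\Psi\le b_t$, then $|z|\le R_t$. We also define the linear functional
\[
X(g,M)=g\cdot z+\frac{z^\top Mz}{\rho_t}+\frac12\langle M,P\rangle-\frac32\tr M .
\]

The potential changes when \textsc{Update} is called and when the index $t$ increases. The
next two lemmas treat these cases.

\begin{lemma}\label{update}
Let $\|M\|\le\rho_t\lambda_t/2$ and $G=I+M/(\rho_t\lambda_t)$. Then $\textsc{Update}(g,M)$
increases $\Psi$ by at most
\[
X(g,M)+\frac{g^\top G^{-1}g}{4\lambda_t}+\frac{3\|M\|_F^2}{2\rho_t\lambda_t}.
\]
It multiplies $\det A$ by at most $2^{N/2}$.
\end{lemma}

\begin{proof}
We drop the index $t$ and use primes for the new values. We have $G\succeq I/2$ and
$H'=\lambda A^{-1}GA^{-1}$, which gives the last claim. Also,
$A^{-1}(\theta^*-\theta')=z+G^{-1}g/(2\lambda)$. Hence
\[
\lambda|z'|^2=(\theta^*-\theta')^\top H'(\theta^*-\theta')
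=\lambda|z|^2+\frac{z^\top Mz}\rho+g\cdot z+\frac{g^\top G^{-1}g}{4\lambda}.
\]
The matrices $(P')^2$, $A^*H'A^*/\lambda$ and $PGP$ have the same eigenvalues. So $\tr P'$ is the
nuclear norm of $G^{1/2}P^{1/2}\cdot P^{1/2}$, and the Cauchy--Schwarz inequality gives
\[
\tr P'\le\sqrt{\tr(GP)\,\tr P}\le\tr P+\frac{\langle M,P\rangle}{2\rho\lambda}.
\]
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we also have
\[
\log\det P'-\log\det P=\frac12\log\det G\ge\frac{\tr M}{2\rho\lambda}-\frac{\|M\|_F^2}{2\rho^2\lambda^2}.
\]
Substituting the three relations into $\Psi$ proves the bound.
\end{proof}

\begin{lemma}\label{inflate}
Passing from index $t$ to $t+1$, with $\theta$ and $H$ unchanged, increases $\Psi$ by at most
\[
(\lambda_{t+1}-\lambda_t)\,\rho_{t+1}\Big(\frac12\tr h(P)+3\log^+\det(3P^{-1})+3N\Big),
\]
where $P$ is the matrix before the change.
\end{lemma}

\begin{proof}
The term $\lambda_t|z|^2=(\theta^*-\theta)^\top H(\theta^*-\theta)$ does not change. Let
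$r=\lambda_{t+1}/\lambda_t\in[1,2]$. The matrix $P$ becomes $P/\sqrt r$, and
\[
r\tr h(P/\sqrt r)=\sqrt r\,\tr h(P)+3(r-\sqrt r)\big(\log\det(3P^{-1})-N\big)+\tfrac32Nr\log r .
\]
Now use $\sqrt r\le1+(r-1)/2$, $\;0\le r-\sqrt r\le r-1$, $\;r\log r\le2(r-1)$, and
$\rho_{t+1}\le\rho_t$.
\end{proof}

We next bound the noise. Let $\mathcal F_t$ be the $\sigma$-field of everything that happens
before $\eta_t$ is drawn. Let $\mathcal E_t\in\mathcal F_t$ be the event that the algorithm
reaches this moment without giving up and with $\Psi\le b_t$. We can write
$X_t:=X(\hat g_t,\hat M_t)=Y_tQ_t$, where
\[
Q_t=W\eta_t\cdot z+\Big\langle W\eta_t\eta_t^\top-I,\ \frac{zz^\top}{\rho_t}+\frac P2-\frac32I\Big\rangle .
\]
Since $p/2\le h(p)+3\log2$ and $R_t\ge10^4$, on $\mathcal E_t$ we have
\[
\frac{|z|^2}{\rho_t}+\frac{\tr P}2+\frac{3N}2\le\frac{R_t^2}{\rho_t}+4N\le0.51\,NR_t .
\]
Lemma~\ref{moments}(a) and (c) therefore give
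\begin{equation}\label{Q}
\E[Q_t^2\mid\mathcal F_t]\le4D^2R_t^2\qquad\text{on }\mathcal E_t .
\end{equation}

The main estimate is stated under four conditions, so that it also covers the variant in
Section~\ref{variant}. Call a pair \emph{admissible} if it passes the test in Step~1; for
A$q$-SF this means feasible. Let $\Delta_t\ge0$ be the gap of the pair used in the $t$-th
simulation.
\begin{enumerate}[({C}1)]
\item The comparator satisfies $|\theta^*|\le T$ and $\|A^*\|\le T$. Every admissible pair with
gap $\Delta$ satisfies $\det A\le4^N\max\{1,\Delta/\varepsilon\}^N\det A^*$. The pair $(0,I/2)$
is admissible, with gap at most one.
\item A cut made in iteration $t$ while $\Psi\le b_t$ lowers $\Psi$ by at least $b_t/m_t$.
\item On $\mathcal E_t$, we have $\E[X_t\mid\mathcal F_t]\le3\varepsilon-\Delta_t$ and
$\E[J(x_t)-J^*\mid\mathcal F_t]\le\Delta_t+\varepsilon$.
\item The probability that $\|\hat M_t\|>\rho_t\lambda_t/2$ for some $t$ is at most $0.01$.
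\end{enumerate}

\begin{proposition}\label{core}
Under (C1)--(C4), $\Reg_T\le3b_T$ with probability at least $0.9$.
\end{proposition}

\begin{proof}
We use repeatedly that $\log x\le12x^{1/32}$ and $N\rho_t=2\cdot10^{-4}\bar RR_t$, and that
\begin{equation}\label{sum}
\sum_{t=1}^T\frac{D^2}{(R_t\lambda_t)^2}\le\frac{2TD^2}{(\bar R\bar\lambda)^2}=2\cdot10^{-6}.
\end{equation}

\emph{Noise.} On $\mathcal E_t$ set
\[
\mu_t=X_t-\E[X_t\mid\mathcal F_t],\qquad
\nu_t=\frac{|\hat g_t|^2}{2\lambda_t}+\frac{3\|\hat M_t\|_F^2}{2\rho_t\lambda_t},
\]
and set both to zero off $\mathcal E_t$. We have $\E[Y_t^2\mid\mathcal F_t,\eta_t]\le2$. So
\eqref{Q} gives $\E\mu_t^2\le8D^2R_t^2$, and the bound $\|W\eta\eta^\top-I\|_F^2\le W^2+N$ gives
$\E\nu_t\le2D^2/\lambda_t$.

By \eqref{sum} and Kolmogorov's inequality, all partial sums of the martingale differences
$\mu_t/b_t$ lie in $[-0.05,0.05]$, except with probability $0.0064$. By Markov's inequality,
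$\sum_t\nu_t/b_t\le0.1$, except with probability $4\cdot10^{-5}$. Since $b_t$ is increasing,
summation by parts then yields
\begin{equation}\label{good}
\sum_{s\le t}(\mu_s+\nu_s)\le0.2\,b_t\qquad\text{for all }t\le T .
\end{equation}
We work on the event that \eqref{good} holds and the event in (C4) does not occur. It has
probability at least $0.98$.

\emph{Initial value.} At the start $A=TI$, so $|z|\le1$ and $P\preceq I$. Applying (C1) to
$(0,I/2)$ gives $\det A^*\ge(\min\{1,\varepsilon\}/8)^N\ge T^{-N}$, so $\det P\ge T^{-2N}$.
Therefore, initially,
\[
\Psi\le\lambda_1\big(1+3N\rho_1(\log3+2\log T)\big)\le0.02\,b_1 .
\]

\emph{Change of index.} Suppose that $\Psi\le b_s$ at the end of iteration $s<T$. At that
moment,
\[
\rho_{s+1}\tr h(P)\le R_sR_{s+1}\le1.03\,R_{s+1}^2,\qquad
\log^+\det(3P^{-1})\le N\big(3+\log^+(\Delta_s/\varepsilon)\big).
\]
The second bound follows from (C1), the last claim of Lemma~\ref{update}, and
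$\log(12\sqrt2)<3$. Put $w_s=3N\rho_{s+1}(\lambda_{s+1}-\lambda_s)$. By Lemma~\ref{inflate}, the
change of index adds at most
\[
0.515\,R_{s+1}^2(\lambda_{s+1}-\lambda_s)+w_s\big(4+\log^+(\Delta_s/\varepsilon)\big).
\]
Since $\lambda_{s+1}-\lambda_s\le\lambda_s/(4s)$, we have $2w_s/\varepsilon\le T/s$. Hence
\[
w_s\log^+\frac{\Delta_s}\varepsilon\le w_s\log^+\frac{\Delta_s}{2w_s}+w_s\log\frac Ts
\le\frac{\Delta_s}2+w_s\log\frac Ts .
\]
Moreover $4+\log(T/s)\le17R_{s+1}/\bar R$. So the increase is at most
$\frac12\Delta_s+0.53\,R_{s+1}^2(\lambda_{s+1}-\lambda_s)$. As
$R_s^2=\bar R^2(\bar\lambda/\lambda_s)^{1/4}$, these terms sum to
\[
0.53\sum_{s<t}R_{s+1}^2(\lambda_{s+1}-\lambda_s)
\le0.53\int_0^{\lambda_t}\bar R^2(\bar\lambda/u)^{1/4}\,\mathrm du\le0.71\,b_t .
\]

\emph{Induction.} We claim that $\Psi\le b_t$ at every moment of iteration $t$. Fix such a
moment and assume the claim at all earlier moments. Let $t'\in\{t-1,t\}$ be the number of
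updates made in Step~3 so far. The cuts have not increased $\Psi$, by (C2). By
Lemma~\ref{update} and (C3), the $s$-th update in Step~3 has added at most
$3\varepsilon-\Delta_s+\mu_s+\nu_s$. Since $3\varepsilon t\le0.03\,b_t$, adding all contributions
gives
\begin{equation}\label{final}
\Psi+\frac12\sum_{s\le t'}\Delta_s\le(0.02+0.71+0.03+0.2)\,b_t<b_t .
\end{equation}
This proves the claim. Because $\Psi\ge0$, condition (C2) also shows that iteration $t$ needs
at most $m_t$ cuts. So the algorithm never gives up, and \eqref{final} yields
$\sum_{t\le T}\Delta_t\le2b_T$.

Finally, the martingale differences
$\mathbf 1_{\mathcal E_t}\big(J(x_t)-\E[J(x_t)\mid\mathcal F_t]\big)$ are bounded by one. Their sum
exceeds $b_T/2$ with probability at most $4T/b_T^2<0.01$. Otherwise, (C3) gives
$\Reg_T\le2b_T+T\varepsilon+b_T/2\le3b_T$.
\end{proof}

\subsection{Convergence of the A$q$-SF Algorithm}

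\begin{proposition}\label{fixed}
For every $q\in(0,1)$ and every $T$, the A$q$-SF algorithm satisfies
$\Reg_T\le3\cdot10^7ND\sqrt T$ with probability at least $0.9$.
\end{proposition}

\begin{proof}
We verify (C1)--(C4) with $\kappa=1$.

(C1) Among feasible pairs with gap at most $2\varepsilon$, choose $(\theta^*,A^*)$ so that
$\det A^*$ is at least half the supremum. Fix $x\in C$ with $J(x)\le J^*+\varepsilon$. Let
$(\theta,A)$ be feasible with gap $\Delta$, and put $r=\min\{1,\varepsilon/\Delta\}$. By
convexity, $(r\theta+(1-r)x,\,rA)$ is feasible with gap at most
$r\Delta+\varepsilon\le2\varepsilon$. Thus the comparator exists, and $r^N\det A\le2\det A^*$. The
remaining claims follow from $\BB\subset C\subset N\BB$.

(C2) Let $u=e\cdot z$. The comparator is feasible, so $e\cdot y\le1$ on $z+P\BB$. In particular
$u+e^\top Pe\le1$ and $u\le1$. As $u\ge-R_t$, we also have $u+u^2/R_t\le1+1/R_t$. Therefore
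\[
X(\lambda_te,\lambda_tee^\top)
=\frac{\lambda_t}2\Big[\big(u+e^\top Pe\big)+\Big(u+\frac{u^2}{R_t}\Big)-3\Big]
\le\lambda_t\Big(\frac1{2R_t}-\frac12\Big).
\]
For a cut we have $G\succeq I$, so the other two terms in Lemma~\ref{update} total at most
$\lambda_t(\frac14+\frac3{4R_t})$. Hence $\Psi$ decreases by at least $\lambda_t/5=b_t/m_t$.

(C3) By \eqref{gM} and Assumption~\ref{a2}, $\E[X_t\mid\mathcal F_t]=X(g,M)$, where $g$ and $M$
belong to $\phi(y)=J(\theta+Ay)$. By Jensen's inequality,
$\phi(z)\le\E\phi(z+P\eta)=F_J(\theta^*,A^*)$. Averaging parts (a) and (c) of
Proposition~\ref{minorant}, with $R=R_t$, gives
\begin{equation}\label{drift}
X(g,M)\le F_J(\theta^*,A^*)-F_J(\theta,A)\le2\varepsilon-\Delta_t .
\end{equation}
The conditional mean of $J(x_t)-J^*$ is exactly $\Delta_t$.

(C4) We have $\|\hat M_t\|\le|Y_t|W(\eta_t)$ and $\rho_t\lambda_t/2=R_t\lambda_t$. By Chebyshev's
inequality and \eqref{sum}, the probability in question is at most $4\cdot10^{-6}$.
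\end{proof}

We now pass from constant probability to expectation.

\begin{lemma}\label{restart}
Let $K_n\ge10$ be non-decreasing in $n$. Suppose that, for every cost and noise allowed by the
assumptions, the basic algorithm with horizon $n$ has regret at most $K_n\sqrt n$ with
probability at least $0.9$. Then the restart scheme satisfies
$\E\Reg_T\le108\,K_{4T}\sqrt T$ for all $T\ge1$.
\end{lemma}

\begin{proof}
Consider phase $k$, with $n=4^k$ and $K=K_n$, conditionally on the past. Let $\delta_k$ be the
error of the incumbent. For the analysis, complete an aborted run with noiseless
observations. Let $r_t$ be the regret of the first $t$ steps of the run. Then
\[
\Big|\sum_{s\le t}(Y_s-\hat J)-(r_t-t\delta_k)\Big|\le\Xi\qquad\text{for all }t\le n,
\]
where $\Xi$ is $n$ times the absolute error of $\hat J$, plus
$\max_{t\le n}|\sum_{s\le t}\xi_s|$. By Doob's inequality, $\E\Xi^2\le9n$.

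If the run is not aborted, then $\delta_{k+1}\le r_n/n\le\delta_k+(2K\sqrt n+\Xi)/n$. If it is
aborted, then $\delta_{k+1}=\delta_k$. With probability at least $0.9-9/K^2>3/4$, both $r_n$ and
$\Xi$ are at most $K\sqrt n$. In that case the run is not aborted and
$\delta_{k+1}\le K/\sqrt n$. It follows that
\[
\E\delta_{k+1}\le\tfrac14\E\delta_k+3K2^{-k},
\]
and by induction $\E\delta_k\le12K_{4^k}2^{-k}$.

The threshold is not exceeded before the last step of the run, and one step has regret at
most one. So the regret of the phase is at most $2n\delta_k+2K\sqrt n+\Xi+1$, whose expectation
is at most $27K2^k$. Every phase begun by time $T$ has $4^k\le4T$. Summing over these phases
proves the lemma.
\end{proof}

Combining Proposition~\ref{fixed} with Lemma~\ref{restart} gives the main result.

\begin{theorem}\label{main}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $q\in(0,1)$, the restarted A$q$-SF
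algorithm satisfies, for all $T\ge1$,
\[
\E\Reg_T\le\frac{cN}{\sqrt q}\Big(N+\frac2{1-q}\Big)\sqrt T .
\]
In particular, for $q=1/2$,
\[
\E\Reg_T\le cN^2\sqrt T\qquad\text{and}\qquad\E J(\bar x_T)-J^*\le\frac{cN^2}{\sqrt T}.
\]
\end{theorem}

\begin{corollary}
On every convex body in $\mathbb R^N$, under Assumptions~\ref{a1} and~\ref{a2}, the minimax
expected regret lies between $\frac3{16}\sqrt T$ and $cN^2\sqrt T$. The minimax expected error
lies between $\frac3{16}T^{-1/2}$ and $cN^2T^{-1/2}$.
\end{corollary}

\begin{proof}
Only the lower bounds remain, and the argument is standard. Let $\ell$ be affine with
$\ell(C)=[-1,1]$. Take $J_\pm=\frac12\pm\gamma\ell$ with $\gamma=1/(4\sqrt T)$, and standard
Gaussian noise. The two laws of the history have Kullback--Leibler divergence at most
$2T\gamma^2=1/8$, and hence total variation distance at most $1/4$. A point $x$ has error
$\gamma(1\pm\ell(x))$ under $J_\pm$. So for any point chosen by the algorithm, the two expected
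errors sum to at least $3\gamma/2$. Apply this to the output, or to each $x_t$.
\end{proof}

\subsection{A variant for high dimensions}
\label{variant}

A one-dimensional marginal of $\eta$ has width about $N^{-1/2}$, although its support is
$[-1,1]$. When $\log T$ is much smaller than $N$, it is wasteful to keep the whole support
inside $C$. We can instead use part (b) of Proposition~\ref{minorant}.

\begin{theorem}\label{second}
Suppose that, in addition to Assumptions~\ref{a1} and~\ref{a2}, the conditional third absolute
moment of $\xi_t$ is at most one. Then there is an algorithm such that, for all $T\ge1$,
\[
\E\Reg_T\le cN^{3/2}\sqrt{T\min\{N,\log 2T\}} .
\]
\end{theorem}

\begin{proof}
Take $q=3/4$, so that $D\le11N$. By Lemma~\ref{restart}, it suffices to obtain the bound with
probability $0.9$ for each fixed horizon $T$. This is trivial if \eqref{large} fails, and it
follows from Proposition~\ref{fixed} if $N\le40\log T$. In the remaining case, put
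\[
\kappa=\sqrt{\frac N{40\log T}},\qquad\tau=T^{-12}.
\]
Then $3b_T\le cN^{3/2}\sqrt{T\log T}$, so it is enough to give an algorithm satisfying
(C1)--(C4). By \eqref{large}, $\kappa(R_t+2)\le T$ and $2DR_t\le T$.

\emph{The algorithm.} Let $C_i=(1-i/T)C$ for $i=1,2$. Then $C_2+\BB/T\subset C_1$ and
$C_1+\BB/T\subset C$. Let $d(x)$ be the distance from $x$ to $C_2$. We change A$q$-SF in three
ways.
\begin{itemize}
\item A pair is admissible if $F_d(\theta,A)\le\tau$.
\item A cut calls $\textsc{Update}(\gamma_tg_d,\gamma_tM_d)$. Here $g_d$ and $M_d$ are given by
\eqref{gM} for $\phi(y)=d(\theta+Ay)$, and $\gamma_t=\lambda_t\tau/(8T^2)$. The limit on the
number of cuts is $m_t=32R_t^2T^2/\tau^2$. Cuts require no simulations.
\item If $\theta+A\eta_t\notin C_1$, the simulation is run at the origin and $Y_t$ is replaced by
zero.
\end{itemize}

Subgradients of $J$ at points of $C_1$ have norm at most $T$. Hence
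\[
\tilde J(x)=\inf_{y\in C_1}\big(J(y)+T|x-y|\big)
\]
is convex and $T$-Lipschitz on $\mathbb R^N$, is at least $J^*$, and equals $J$ on $C_1$. The
gap of a pair now means $F_{\tilde J}(\theta,A)-J^*$.

\emph{Size of the kernel.} We have $\E|\eta_1|\ge\E\eta_1^2=1/(N+10)$. For an admissible pair,
the symmetry of $\eta$ gives
\[
\max\Big\{|\theta|,\frac{\|A\|}{N+10}\Big\}\le\E|\theta+A\eta|\le N+1,
\]
so $|\theta|\le T$ and $\|A\|\le T/2$. Step~3 and the change of index together multiply $\|A\|$
by at most two. Cuts do not increase $\|A\|$, since $M_d\succeq0$. Thus $\|A\|\le T$ throughout.

For $f\in\{d,\tilde J\}$, the function $f(\theta+A\,\cdot)$ is therefore $T^2$-Lipschitz. Since
$e^{-N/(2\kappa^2)}=T^{-20}$, the error term in Proposition~\ref{minorant}(b) is at most
$4T^{-17}\le\tau/8$. Averaging parts (b) and (c), as in \eqref{drift}, gives
\begin{equation}\label{drift2}
X(g_f,M_f)\le F_f(\theta^*,A^*)-F_f(\theta,A)+\tau/8\qquad\text{whenever }|z|\le R_t .
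\end{equation}

(C1) Among pairs with $F_d\le\tau/2$ and gap at most $2\varepsilon$, choose the comparator so
that $\det A^*$ is at least half the supremum. Since $\varepsilon\ge8/T$, there is $x\in C_2$
with $J(x)\le J^*+\varepsilon$. If $(\theta,A)$ is admissible with gap $\Delta$, and
$r=\min\{1/2,\varepsilon/\Delta\}$, then $(r\theta+(1-r)x,\,rA)$ is one of these pairs. So
$r^N\det A\le2\det A^*$. The remaining claims follow from the size bounds above and from
$\BB/2\subset C_2$.

(C2) Before a cut, $F_d(\theta,A)>\tau$. Also $|g_d|\le T$ and $\|M_d\|_F\le T$. By
Lemma~\ref{update} and \eqref{drift2}, the cut changes $\Psi$ by at most
\[
-\frac38\gamma_t\tau+\frac{\gamma_t^2T^2}{\lambda_t}=-\frac{\gamma_t\tau}4=-\frac{b_t}{m_t}.
\]

(C3) For an admissible pair, Markov's inequality gives
$\Pr(\theta+A\eta\notin C_1)\le T\tau=T^{-11}$. On the support of the kernel,
$0\le\tilde J\le1+T(\tau+\|A\|)\le T^2$. By the Cauchy--Schwarz inequality and \eqref{Q},
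\[
\big|\E[X_t\mid\mathcal F_t]-X(g_{\tilde J},M_{\tilde J})\big|\le T^2\cdot T^{-11/2}\cdot2DR_t\le T^{-2}.
\]
With \eqref{drift2}, this gives $\E[X_t\mid\mathcal F_t]\le3\varepsilon-\Delta_t$. The conditional
mean of $J(x_t)-J^*$ is at most $\Delta_t+T^{-11}$.

(C4) By Lemma~\ref{moments}(a), $\E|Y_tW(\eta_t)|^3\le24D^3$. Since
$\rho_t\lambda_t/2=R_t\lambda_t/\kappa$ and $\kappa^3\le N^{3/2}\le\sqrt T$, the probability in
question is at most
\[
\sum_{t=1}^T\frac{24D^3\kappa^3}{(\bar R\bar\lambda)^3}\Big(\frac Tt\Big)^{3/4}
\le\frac{96\,\kappa^3}{10^9\sqrt T}<0.01 .
\]
Proposition~\ref{core} now applies and completes the proof.
\end{proof}

\noindent{\bf Remark.}
The cuts in this variant use exact integrals of the known function $d$. We therefore state
Theorem~\ref{second} only as a bound in terms of the number of simulations, and make no claim
about its running time.

\section{Conclusions}
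\label{concl}

The logarithmic factors in earlier bounds for noisy convex optimization are not intrinsic. In
every fixed dimension, the minimax regret is of order $\sqrt T$ and the minimax error is of
order $T^{-1/2}$. Both are attained by a one-simulation SF algorithm that sets its smoothing
matrix from its own curvature estimates. The argument relies on a kernel with both bounded
support and finite Fisher information. Among the $q$-Gaussians, these are exactly the kernels
with $0<q<1$.

Several questions remain. We have not determined the optimal dependence on $N$, and our
constants are too large to guide practical tuning. We have also assumed conditionally
unbiased observations. A long-run average cost observed along a single trajectory has a
transient bias, and it would be interesting to obtain the exact rate in that setting as well.

\end{document}
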